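\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\bp}{\beta_{\mathrm{prod}}}
\newcommand{\bs}{\beta_{\mathrm{same}}}

\allowdisplaybreaks

\begin{document}

\title{Entropy Bound under Noisy Quantum Feedback: Zero-Capacity Links Can Double It, Distillable Links Can Preserve It}
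\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We prove that the classical capacity of a quantum channel, assisted by free classical feedback and unlimited uses of a finite-dimensional noisy quantum feedback channel, is at most $c$ times its maximum average output entropy. The optimal constant $c\in[1,2]$ is the capacity of a noiseless qubit with the same feedback. Every erasure or amplitude damping feedback channel with nonzero transmission, even one with zero quantum capacity, has $c=2$ and lifts every finite-dimensional forward channel to its entanglement-assisted capacity. In contrast, every channel with a positive definite Choi operator has $c=1$ exactly once it is followed by sufficiently strong erasure, even if it then heralds nearly perfect Bell pairs. For a qubit erasure feedback channel with transmission $q$ and dark-count probability $\nu$ per basis state, we show that $c=1$ whenever $\nu\geq4q^{2}$, and that $2-c\sim\log\frac{1-q}{q}/\log\frac{1}{\nu}$ as $\nu\to0$ for fixed $0<q<1/2$. The method is to bound $c$ from both sides by a fidelity exponent of the feedback channel, which we control through the correlation between two clones of its output.
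\end{abstract}

\section{Introduction}

Shannon showed that even perfect feedback leaves the capacity of a classical memoryless channel unchanged \cite{S56}, so the quality of the feedback link is irrelevant there. For a quantum channel it matters a great deal. Noiseless quantum feedback lets the receiver Bob supply the sender Alice with entanglement, and the capacity becomes the entanglement-assisted capacity $C_{E}$ \cite{B04,BSST02}. A noiseless qubit then carries two bits. For classical feedback, Ding, Quek, Shor, and Wilde proved that the capacity is at most the maximum average output entropy of the channel \cite{DQSW19}, and the qubit carries one bit.

Classical feedback has been studied in some depth. It is useless for entanglement-breaking channels \cite{BN05}, although it can give an unbounded gain in general \cite{SS09}. Ding \textit{et al.} found strong converse bounds from measures designed around assistance with positive partial transpose (PPT) \cite{DKQSWW23}. Wilde recently refined the entropy bound by means of the entanglement of formation \cite{W26a} and treated the erasure channel at finite blocklength \cite{W26b}. Less is known about noisy quantum assistance. The closest work is that of Horodecki \textit{et al.} \cite{HHHLT01}, who gave a multi-letter formula for a noiseless channel assisted by unlimited copies of a mixed state, without feedback, and showed that bound entanglement does not help. Bennett \textit{et al.} connected this formula to the communication cost of distillation \cite{BHLS03}. Without feedback, a state with a symmetric extension on Bob's side is also useless for dense coding (cf.~\cite{HP12}), but that property does not survive filtering by Bob. Laurenza \textit{et al.} studied dense coding with Pauli encodings and the same noisy channel in both directions \cite{LLLP20}.

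We ask \textit{how quantum the feedback must be to break the entropy bound}. Bob may use a noisy quantum channel $\cM$ to Alice as often as he likes. If $\cM$ has positive quantum capacity, it is as good as a noiseless one, so the question concerns channels of zero capacity. Many of these distribute distillable entanglement. Distillation, however, requires messages from Alice to Bob, and those must pass through the very channel whose capacity is being measured. For a qubit erasure link with transmission $q\leq1/2$, announcing which qubits arrived costs $h_{2}(q)/q\geq2$ bits per Bell pair, while the pair earns only one bit in dense coding.

We show that the entropy bound holds up to a factor $c(\cM)\in[1,2]$, and we find both extreme values in unexpected places. The erasure link has $c=2$ for every $q>0$, and it gives every finite-dimensional forward channel its full entanglement-assisted capacity. Yet dark counts of probability $4q^{2}$ bring $c$ down to exactly one, although for small $q$ the link still heralds Bell pairs of fidelity at least $1-6q$. To our knowledge, this is the first proof that the entropy bound survives, for all adaptive protocols, a feedback channel that distributes distillable entanglement. For fixed $q<1/2$ we also determine the leading term of $2-c$ as the dark counts vanish.

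Our approach rests on one number: the exponent $\kappa$ with which the best fidelity for sending $k$ qubits through \textit{arbitrarily many} uses of $\cM$ decays in $k$. We prove that $c\leq2-\kappa$, and that $c\geq2-\kappa/(1-\kappa)$ if $\kappa<1$. The recent exponential strong converses for quantum capacity \cite{KBKBW26,CT26,BT26} concern a number of uses proportional to $k$, so they do not bound $\kappa$. Like Kondra \textit{et al.} \cite{KBKBW26}, we run copies of a decoder on the outputs of a cloning channel. We then compare the cloner with a formal product of two copies of the channel, which yields bounds that do not depend on the number of uses.

The paper proceeds as follows. Section~\ref{sec:protocol} defines the protocols, and Section~\ref{sec:exponent} introduces $\kappa$ with two supporting lemmas. Section~\ref{sec:bound} proves the entropy bound and the estimates for $c$. Sections~\ref{sec:two} and~\ref{sec:one} give single-letter sufficient conditions for $c=2$ and $c=1$. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} lists what remains open.

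\section{Protocol for classical communication assisted by noisy quantum feedback}
\label{sec:protocol}

Let $\cN_{A\to B}$ be a channel from Alice to Bob, and let $\cM_{P\to Q}$ be a channel from Bob to Alice. The systems $P$ and $Q$ are always finite dimensional. Unless stated otherwise, $A$, $B$, and the local memories are separable Hilbert spaces. Logarithms are to base two, $h_{2}$ is the binary entropy, and $\cM^{\dag}$ is the adjoint of $\cM$. The Choi operator of a linear map $\mathcal{T}$ is $\sum_{i,j}\op{i}{j}\otimes\mathcal{T}(\op{i}{j})$.

Alice holds a uniformly random message $W$ from a finite set $\cW$, and the parties start in a product state. Each of $n$ rounds has two steps:
\begin{enumerate}
\item Bob applies an instrument to all that he holds. He sends its outcome, from a finite alphabet, over a noiseless classical channel, and he sends quantum systems through $\cM^{\otimes m_{i}}$.
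\item Alice applies a channel, which may depend on $W$, to all that she holds. She sends a system $A_{i}$ through $\cN$.
\end{enumerate}
The alphabets and the finite numbers $m_{i}$ are arbitrary, and both parties keep quantum memories. At the end, Bob measures and obtains $\hat{W}$. The error probability is $\varepsilon\equiv\Pr\{\hat{W}\neq W\}$.

Let $\omega_{i}$ be the state of $A_{i}$, averaged over messages and feedback. As in \cite{DQSW19}, one may impose the energy constraint
\begin{equation}
\frac{1}{n}\sum_{i=1}^{n}\Tr\{H\omega_{i}\}\leq E \label{eq:energy}
\end{equation}
for a Hamiltonian $H\geq0$. The choice $H=0$ removes the constraint. For a decomposition $\cN=\sum_{x}p(x)\cN^{x}$ into finitely many channels, the maximum average output entropy is
\begin{equation}
\overline{S}\equiv\sup_{\rho:\Tr\{H\rho\}\leq E}\ \sum_{x}p(x)S(\cN^{x}(\rho)). \label{eq:Sbar}
\end{equation}

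The capacity $C_{\cM}(\cN)$ is the supremum of the rates $\frac{1}{n}\log|\cW|$ achievable with $n\to\infty$ and $\varepsilon\to0$, without an energy constraint. We write
\begin{equation}
c(\cM)\equiv C_{\cM}(\id_{2})
\end{equation}
for the capacity of a noiseless qubit channel. Clearly $c(\cM)\geq1$.

\section{Fidelity exponent of a feedback channel}
\label{sec:exponent}

Let $R$ and $R'$ have dimension $D=2^{k}$, and let $\Phi_{RR'}$ be the projector onto $D^{-1/2}\sum_{a}\ket{a}\ket{a}$. Define
\begin{equation}
F_{k}\equiv\sup_{m,\xi,\Lambda}\Tr\{\Phi_{RR'}(\id_{R}\otimes\Lambda\circ\cM^{\otimes m})(\xi_{RP^{m}})\}, \label{eq:Fk}
\end{equation}
where $m$ is any positive integer, $\xi$ is any pure state, and $\Lambda$ is any channel from $Q^{m}$ to $R'$. We have $2^{-k}\leq F_{k}\leq1$ and $F_{k+l}\geq F_{k}F_{l}$. By Fekete's lemma,
\begin{equation}
\kappa(\cM)\equiv\inf_{k\geq1}\frac{-\log F_{k}}{k}=\lim_{k\to\infty}\frac{-\log F_{k}}{k}\in[0,1].
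\end{equation}
If $\cM$ is a PPT channel, then the state in \eqref{eq:Fk} is PPT. Its overlap with $\Phi$ is then at most $1/D$ \cite{R99}, and so $\kappa=1$.

The first lemma shows that $\kappa$ limits every adaptive protocol. Its endpoints are the known counting bounds with classical feedback \cite[Lemma~3.1]{W26b} and with quantum feedback \cite{NS06}.

\begin{lemma}
\label{lem:count}
Every protocol with $n$ uses of $\id_{2}$ satisfies
\begin{equation}
1-\varepsilon\leq\frac{4^{n}F_{n}}{|\cW|}\leq\frac{2^{(2-\kappa)n}}{|\cW|}.
\end{equation}
\end{lemma}

\begin{proof}
Put $D=2^{n}$ and $m=\sum_{i}m_{i}$, and count the uses of $\cM$ as part of Alice's strategy. For a fixed message $w$ and a fixed classical feedback transcript $f$, her operations compose to a channel $\mathcal{T}=\Lambda_{w,f}\circ\cM^{\otimes m}$ from $P^{m}$ to the $n$ qubits that she sends. Let $J_{w,f}$ be its Choi operator. Write a unit vector as $\ket{v}=\sum_{b}\ket{\bar{\xi}_{b}}\ket{b}$, where the bar denotes complex conjugation, and put $\ket{\xi}=\sum_{b}\ket{b}_{R}\ket{\xi_{b}}$. Then
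\begin{align}
\bra{v}J_{w,f}\ket{v}&=\sum_{b,b'}\bra{b}\mathcal{T}(\op{\xi_{b}}{\xi_{b'}})\ket{b'}\notag\\
&=D\Tr\{\Phi\,(\id\otimes\mathcal{T})(\xi)\}\leq DF_{n}. \label{eq:choi-norm}
\end{align}
Hence $J_{w}\equiv\sum_{f}\op{f}{f}\otimes J_{w,f}\leq DF_{n}I$.

We use the following fact about interactive strategies \cite{GW07}. There are operators $\Theta_{\hat{w}}\geq0$, depending only on Bob's strategy, such that he outputs $\hat{w}$ with probability $\Tr\{\Theta_{\hat{w}}J\}$ against any strategy of Alice with Choi operator $J$. The strategy that ignores its inputs and sends maximally mixed qubits has $J=I/D$. Therefore $\sum_{w}\Tr\Theta_{w}=D$, and
\begin{equation}
|\cW|(1-\varepsilon)=\sum_{w}\Tr\{\Theta_{w}J_{w}\}\leq D^{2}F_{n}.
\end{equation}
The second inequality of the lemma is the definition of $\kappa$.
\end{proof}

The second lemma turns a code of very low fidelity into nearly perfect Bell pairs (ebits). The test that it uses is familiar from entanglement purification \cite{BDSW96,ASY02}. What matters here is that Bob's reports are free, so that Alice pays only for naming one successful trial.

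\begin{lemma}
\label{lem:distill}
Let $\kappa<1$. As $k\to\infty$, one round of feedback followed by $\kappa k+o(k)$ classical bits from Alice to Bob produces $(1-\kappa)k-o(k)$ ebits, with vanishing error in trace distance.
\end{lemma}

\begin{proof}
Choose a code in \eqref{eq:Fk} with fidelity $F\geq F_{k}/2$. Set
\begin{equation}
j=\lceil\sqrt{k}\rceil,\qquad r=\lceil\log(1/F)\rceil+j,\qquad t=r+j.
\end{equation}
Both $r$ and $t$ equal $\kappa k+o(k)$, so $t<k$ for large $k$. The parties run the code $2^{r}$ times independently. In each trial they apply $\bar{U}\otimes U$ for a random Clifford unitary $U$ announced by Bob. This produces the state \cite{DLT02}
\begin{equation}
F\,\Phi+(1-F)\frac{I-\Phi}{4^{k}-1}.
\end{equation}
Call a trial good or bad according to the term of this mixture.

In each trial, both parties measure their first $t$ qubits in the computational basis, and Bob reports his outcomes. The trial passes if the outcomes agree. A good trial always passes and leaves $k-t$ ebits. A bad trial passes with probability $(4^{k}2^{-t}-1)/(4^{k}-1)\leq2^{-t}$. Alice uses $r$ bits to name the first trial that passes. This trial is good unless there is no good trial or some bad trial passes. These two events have total probability at most $(1-F)^{2^{r}}+2^{r-t}\leq e^{-2^{j}}+2^{-j}$.
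\end{proof}

\section{Entropy bound with noisy quantum feedback}
\label{sec:bound}

The proof in \cite{DQSW19} uses an information measure that classical feedback cannot increase. Free quantum feedback can increase it without limit, so we argue differently. We reduce every forward channel to the noiseless qubit by running many copies of a protocol in parallel and compressing each round, a device from interactive compression (see, e.g., \cite{T15}).

\begin{theorem}
\label{thm:entropy}
Let $\cN=\sum_{x}p(x)\cN^{x}$, with $\overline{S}$ as in \eqref{eq:Sbar}. Every protocol of Section~\ref{sec:protocol} that obeys \eqref{eq:energy} satisfies
\begin{equation}
(1-\varepsilon)\log|\cW|\leq c(\cM)\,n\overline{S}+h_{2}(\varepsilon). \label{eq:main}
\end{equation}
No constant smaller than $c(\cM)$ works for all $\cN$.
\end{theorem}

\begin{proof}
The last claim follows by taking $\cN=\id_{2}$. For \eqref{eq:main} we may assume that $\overline{S}<\infty$. Put $s_{i}=\sum_{x}p(x)S(\cN^{x}(\omega_{i}))$. Concavity of entropy and \eqref{eq:energy} give $\sum_{i}s_{i}\leq n\overline{S}$.

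Consider $K$ independent copies of the protocol, run in parallel on independent uniform messages. We realize the $K$ channel uses of round $i$ as follows. Bob draws $x^{K}$ from $p^{\times K}$ and reports it. Alice applies $\cN^{x_{1}}\otimes\cdots\otimes\cN^{x_{K}}$ herself and hands the output to Bob. Given $x^{K}$, this output has the state $\bigotimes_{l}\cN^{x_{l}}(\omega_{i})$.

Fix $\delta>0$. By the weak law of large numbers, there are conditionally typical projectors $\Pi_{x^{K}}$ of rank at most $2^{K(s_{i}+\delta)}$ whose average probability in this state tends to one. Alice replaces the handover by Schumacher compression \cite{Sch95}: she measures $\Pi_{x^{K}}$, substitutes a fixed state if the measurement fails, and sends the result with $\lceil K(s_{i}+\delta)\rceil$ noiseless qubits. By the gentle measurement lemma \cite{Win99}, doing so in one round changes the global state, messages included, by $o(1)$ in trace norm, provided that the earlier rounds are unmodified. We modify the $n$ rounds one at a time, starting from the last. As $n$ is fixed, the law of $(W^{K},\hat{W}^{K})$ changes by $o(1)$ in total variation.

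Before compression, $W^{K}\to\hat{W}^{K}$ is a classical memoryless channel. A random code with $\lceil2^{K(I(W;\hat{W})-\delta)}\rceil$ independent uniform codewords has vanishing expected error on it. Each codeword is uniform, so compression changes the expected error by $o(1)$. Hence some such codes are reliable protocols over $\id_{2}$ with feedback $\cM$, and
\begin{equation}
I(W;\hat{W})-\delta\leq c(\cM)\sum_{i=1}^{n}(s_{i}+\delta).
\end{equation}
Let $\delta\to0$ and apply Fano's inequality in the form $I(W;\hat{W})\geq(1-\varepsilon)\log|\cW|-h_{2}(\varepsilon)$.
\end{proof}

To estimate $c$, we recall two facts about a finite-dimensional channel $\cN$. First, for a pure state $\psi_{RA}$, every rate below $I(R;B)_{\cN(\psi)}$ is achievable with vanishing maximal error, given ebits at any rate above $S(R)_{\psi}$ \cite{BSST02,HDW08}. Second, the capacity with noiseless quantum feedback is $C_{E}(\cN)=\max_{\psi}I(R;B)_{\cN(\psi)}$ \cite{B04}.

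\begin{theorem}
\label{thm:c}
Write $\kappa=\kappa(\cM)$. Then $c(\cM)\leq2-\kappa$. If $\kappa<1$, then for every finite-dimensional $\cN$ and every pure $\psi_{RA}$,
\begin{equation}
C_{\cM}(\cN)\geq I(R;B)_{\cN(\psi)}-\frac{\kappa}{1-\kappa}S(R)_{\psi}, \label{eq:ach}
\end{equation}
and in particular
\begin{equation}
\kappa\leq2-c(\cM)\leq\frac{\kappa}{1-\kappa}. \label{eq:sandwich}
\end{equation}
Moreover, the following are equivalent: (i) $\kappa=0$; (ii) $c(\cM)=2$; (iii) $C_{\cM}(\cN)=C_{E}(\cN)$ for every finite-dimensional $\cN$.
\end{theorem}

\begin{proof}
The upper bound on $c$ is Lemma~\ref{lem:count}. For \eqref{eq:ach}, assume that the right side is positive. Then $\cN$ is not constant, so its unassisted classical capacity is positive.

Fix a small $\delta>0$, and use $L$ blocks of $n$ channel uses. Each block carries $n(I(R;B)-\delta)$ bits with an entanglement-assisted code that consumes $n(S(R)+\delta)$ ebits. An independent run of Lemma~\ref{lem:distill} supplies these ebits, once Bob has learned an index of length $\frac{\kappa}{1-\kappa}n(S(R)+\delta)+o(n)$. Alice includes the index for each block in the message of the preceding block. She sends the first index with an unassisted code, in $O(n)$ further uses. For fixed $L$ the total error vanishes as $n\to\infty$. Letting $L\to\infty$ and then $\delta\to0$ proves \eqref{eq:ach}.

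A Bell state and $\cN=\id_{2}$ give \eqref{eq:sandwich}. Statement (i) implies (iii) by \eqref{eq:ach} and $C_{\cM}\leq C_{E}$. Statement (iii) implies (ii) because $C_{E}(\id_{2})=2$, and (ii) implies (i) because $c\leq2-\kappa$.
\end{proof}

In particular, $\kappa=1$ implies $c=1$. The bound of \cite{DQSW19} therefore holds unchanged for every PPT feedback channel.

\section{Feedback channels that double the bound}
\label{sec:two}

The next condition says that one output state never occurs for some input, and that another input reaches it coherently. The proof uses a single-excitation code, a many-rail version of the dual-rail code \cite{CY95}. Outputs that leave a support in this way also underlie the entropic singularities of \cite{Sid21}.

\begin{theorem}
\label{thm:dark}
Suppose that there are orthonormal $\ket{0},\ket{1}\in P$ and unit vectors $\ket{a},\ket{b}\in Q$ such that
\begin{equation}
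\bra{a}\cM(\op{0}{0})\ket{a}=0,\qquad\gamma\equiv\bra{a}\cM(\op{1}{0})\ket{b}\neq0.
\end{equation}
Then $c(\cM)=2$, and $C_{\cM}(\cN)=C_{E}(\cN)$ for every finite-dimensional $\cN$.
\end{theorem}

\begin{proof}
Let $V$ be an isometric extension of $\cM$, and put $\ket{\phi_{x}}=V\ket{x}$ and $\Pi=I_{Q}-\op{a}{a}$. The first condition gives $\Pi\ket{\phi_{0}}=\ket{\phi_{0}}$. Take $m=D=2^{k}$ and $\ket{\xi}=D^{-1/2}\sum_{j}\ket{j}\ket{x_{j}}$, where the string $x_{j}$ has a $1$ in position $j$ and $0$ elsewhere. Define
\begin{equation}
K_{j}=\Pi^{\otimes(j-1)}\otimes\op{b}{a}\otimes\Pi^{\otimes(D-j)}.
\end{equation}
The $K_{j}^{\dag}K_{j}$ are mutually orthogonal projectors, so $\sum_{j}\ket{j}_{R'}\otimes K_{j}$ is a contraction. Let $\Lambda$ apply this Kraus operator and discard $Q^{D}$, and complete it to a channel in any way. The fidelity is at least $\Vert y\Vert^{2}$, where $\ket{y}=\frac{1}{D}\sum_{j}K_{j}V^{\otimes D}\ket{x_{j}}$. Each of the $D$ vectors in this sum has inner product
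\begin{equation}
\bra{\phi_{0}}(\op{b}{a}\otimes I)\ket{\phi_{1}}=\gamma
\end{equation}
with $\ket{\phi_{0}}^{\otimes D}$. Thus $F_{k}\geq|\gamma|^{2}$ for all $k$. This gives $\kappa=0$, and Theorem~\ref{thm:c} applies.
\end{proof}

\section{Feedback channels that preserve the bound}
\label{sec:one}

We now give a condition for $\kappa=1$ that does not involve the partial transpose. Let $\cA$ be the algebra of all operators on $Q$, or a block-diagonal subalgebra that contains all outputs of $\cM$. A bilinear map $\beta$ from $\cA\times\cA$ to operators on $P$ defines a sesquilinear form on the vector space $\cA\otimes P$ by
\begin{equation}
[\beta](G\otimes\xi,\,G'\otimes\xi')\equiv\bra{\xi}\beta(G^{\dag},G')\ket{\xi'}.
\end{equation}
We write $[\beta]\geq[\beta']$ if the difference is positive semidefinite. Two such maps are
\begin{align}
\bp(G,G')&\equiv\cM^{\dag}(G)\cM^{\dag}(G'),\\
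\bs(G,G')&\equiv\cM^{\dag}(GG').
\end{align}
An isometric extension of $\cM$ shows that $0\leq[\bp]\leq[\bs]$.

A \textit{cloner} for $\cM$ is a channel $\cL_{P\to Q_{1}Q_{2}}$ whose two marginals both equal $\cM$. It defines $\beta^{\cL}(G,G')\equiv\cL^{\dag}(G\otimes G')$. We call the cloner \textit{positively correlated} if
\begin{equation}
[\beta^{\cL}]\geq[\bp]. \label{eq:poscorr}
\end{equation}
In words, the operator-valued covariance matrix of the two clones is positive semidefinite. The existence of such a cloner is a semidefinite feasibility problem for a single use of $\cM$.

The following lemma compares the three kinds of maps. Part (b) is the no-cloning estimate used in \cite{KBKBW26}, and part (c) follows the tensorization argument for maximal correlation \cite{Wit75,Bei13}. The symmetrization of $\bp$ is the Jordan product of channels studied in \cite{GPS21}.

\begin{lemma}
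\label{lem:h}
Fix $m$, $D=2^{k}$, and $\Lambda$ in \eqref{eq:Fk}, and let $F$ be the largest fidelity over $\xi$. Then $F>0$, and there are vectors $u_{b}\in(\cA\otimes P)^{\otimes m}$ such that
\begin{equation}
h(\beta)\equiv\sum_{b=1}^{D}[\beta]^{\otimes m}(u_{b},u_{b})
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] If $[\beta]\geq[\bp]$, then $h(\beta)\geq F^{2}$.
\item[(b)] If $\cL$ is a cloner for $\cM$, then $|h(\beta^{\cL})|\leq F/D$.
\item[(c)] If $|[\beta](u,v)|^{2}\leq[\bs](u,u)\,[\bs](v,v)$ for all $u,v$, then $|h(\beta)|\leq F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ first pinches each of its $m$ inputs onto $\cA$. Write
\begin{equation}
G=(\id_{R}\otimes\Lambda^{\dag})(\Phi)=\sum_{a,b}\op{a}{b}\otimes G_{ab},
\end{equation}
so that $0\leq G\leq I$ and $G_{ab}=G_{ba}^{\dag}\in\cA^{\otimes m}$. Then $F$ is the largest eigenvalue of $T=(\id\otimes\cM^{\dag\otimes m})(G)$, and it is positive because $\Tr_{R}T=I/D$. Let $\ket{\xi}=\sum_{a}\ket{a}\ket{\xi_{a}}$ be a corresponding unit eigenvector, and put $u_{b}=\sum_{a}G_{ba}\otimes\xi_{a}$.

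(a) Order between positive semidefinite forms is preserved by tensor powers. Therefore $h(\beta)\geq h(\bp)=\Vert T\xi\Vert^{2}=F^{2}$.

(b) Let $\omega_{RR_{1}'R_{2}'}$ be the result of applying $\cL^{\otimes m}$ and then $\Lambda\otimes\Lambda$ to $\xi$, and write $\Phi_{i}=\Phi_{RR_{i}'}$. Since $G_{ab}=\Lambda^{\dag}(\op{a}{b})/D$,
\begin{align}
h(\beta^{\cL})&=\sum_{a,b,a'}\bra{\xi_{a}}\cL^{\dag\otimes m}(G_{ab}\otimes G_{ba'})\ket{\xi_{a'}}\notag\\
&=\Tr\{\omega\,\Phi_{1}\Phi_{2}\}.
\end{align}
Both marginals of $\cL$ equal $\cM$, so $\Tr\{\omega\Phi_{i}\}=F$. The identity $\Phi_{1}\Phi_{2}\Phi_{1}=\Phi_{1}/D^{2}$ gives $\Vert\Phi_{1}\Phi_{2}\Vert=1/D$. Writing $\Phi_{1}\Phi_{2}=\Phi_{1}(\Phi_{1}\Phi_{2})\Phi_{2}$ and applying the Cauchy--Schwarz inequality, we obtain $|h(\beta^{\cL})|\leq F/D$.

(c) Make $\cA\otimes P$, modulo null vectors, into a Hilbert space with inner product $[\bs]$. By assumption, $[\beta]$ is represented by a contraction on this space. Tensor powers of a contraction are contractions, so
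\begin{equation}
|h(\beta)|\leq h(\bs)=\bra{\xi}(\id\otimes\cM^{\dag\otimes m})(G^{2})\ket{\xi}\leq F.
\end{equation}
The last inequality uses $G^{2}\leq G$.
\end{proof}

\begin{theorem}
\label{thm:poscorr}
If $\cM$ has a positively correlated cloner, then $F_{k}=2^{-k}$ for all $k$, and $c(\cM)=1$.
\end{theorem}

\begin{proof}
Parts (a) and (b) of Lemma~\ref{lem:h} give $F^{2}\leq F/D$ for every $m$ and $\Lambda$. Hence $F_{k}=2^{-k}$ and $\kappa=1$, and Theorem~\ref{thm:c} applies.
\end{proof}

To construct such cloners, consider a channel with an erasure flag. Let $Q=\mathbb{C}^{d}\oplus\mathbb{C}\ket{e}$ and $\cA=M_{d}\oplus\mathbb{C}$, where $M_{d}$ is the algebra of $d\times d$ matrices, with identity $\one=I-\op{e}{e}$. Each $G\in\cA$ is uniquely of the form $aI+Y$ with $a\in\mathbb{C}$ and $Y\in M_{d}$. Suppose that
\begin{equation}
\cM^{\dag}(aI+Y)=aI+\mu(Y),\qquad\mu(\one)=sI,
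\end{equation}
so that $\mu$ is completely positive and $s$ is the probability of no erasure. For a bilinear map $\ell$ on $M_{d}\times M_{d}$, define
\begin{multline}
\beta_{\ell}(aI+Y,\,a'I+Y')\\
\equiv aa'I+a\mu(Y')+a'\mu(Y)+\ell(Y,Y'). \label{eq:betaell}
\end{multline}
Then $\beta_{\ell}(G,I)=\beta_{\ell}(I,G)=\cM^{\dag}(G)$. By inspecting the four blocks of $\cA\otimes\cA$, we see that $\beta_{\ell}$ comes from a cloner if the following hold:
\begin{enumerate}
\item[(C1)] $Y\otimes Y'\mapsto\ell(Y,Y')$ is completely positive;
\item[(C2)] $\mu-\ell(\cdot,\one)$ and $\mu-\ell(\one,\cdot)$ are completely positive;
\item[(C3)] $(1-2s)I+\ell(\one,\one)\geq0$.
\end{enumerate}
Here $\ell$ describes the event that neither clone is erased. For $u=\sum_{j}(a_{j}I+Y_{j})\otimes\xi_{j}$, put $w=\sum_{j}Y_{j}\otimes\xi_{j}$. Then
\begin{equation}
([\beta_{\ell}]-[\bp])(u,u)=[\ell](w,w)-\Big\Vert\sum_{j}\mu(Y_{j})\xi_{j}\Big\Vert^{2}. \label{eq:cov}
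\end{equation}
Below, $\Vert w\Vert$ refers to the Hilbert--Schmidt inner product on $M_{d}$.

The subtracted term in \eqref{eq:cov} is quadratic in the probability of no erasure, while the noise available in (C2) is linear in it. This observation gives the next theorem.

\begin{theorem}
\label{thm:erased}
Let $\cM_{0}$ be a channel with output dimension $d$ whose Choi operator has smallest eigenvalue $\lambda>0$. Let $\cM(\rho)=s\cM_{0}(\rho)+(1-s)\op{e}{e}$. If $s\leq\lambda/(d(d+1))$, then $c(\cM)=1$.
\end{theorem}

\begin{proof}
Here $\mu=s\cM_{0}^{\dag}$. Take
\begin{equation}
\ell(Y,Y')=ds^{2}\,(\Tr Y\Tr Y'+\Tr\{YY'\})\,I.
\end{equation}
Condition (C1) holds because the identity plus the swap operator is positive semidefinite. The maps $\ell(\cdot,\one)=\ell(\one,\cdot)$ have Choi operator $d(d+1)s^{2}I$, and that of $\mu$ is at least $s\lambda I$, so (C2) holds. Condition (C3) holds because $s\leq1/2$.

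Put $m_{ij}=\cM_{0}^{\dag}(\op{i}{j})$. The Kadison--Schwarz inequality gives $\sum_{i,j}m_{ij}m_{ij}^{\dag}\leq\sum_{i,j}m_{ii}=dI$. For $w=\sum_{i,j}\op{i}{j}\otimes\xi_{ij}$, it follows that
\begin{equation}
s^{2}\Big\Vert\sum_{i,j}m_{ij}\xi_{ij}\Big\Vert^{2}\leq ds^{2}\Vert w\Vert^{2}\leq[\ell](w,w).
\end{equation}
By \eqref{eq:cov} the cloner is positively correlated, and Theorem~\ref{thm:poscorr} applies.
\end{proof}

The channel $\cM_{0}$ may be arbitrarily close to the identity, and flagged erasure with $s>0$ does not destroy distillability.

\section{Examples}
\label{sec:examples}

An erasure channel of input dimension at least two and transmission $q>0$ satisfies Theorem~\ref{thm:dark} with $\ket{a}=\ket{1}$, $\ket{b}=\ket{0}$, and $\gamma=q$. So does the amplitude damping channel of transmissivity $\eta>0$, with $\gamma=\sqrt{\eta}$. The latter is a pure-loss bosonic channel restricted to at most one photon. Thus an arbitrarily lossy link is as good as noiseless quantum feedback for the capacity of finite-dimensional channels, although its quantum capacity vanishes for $q,\eta\leq1/2$.

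More generally, let $\cM$ have a qubit input and at least one pure output, say $\cM(\op{0}{0})=\op{b}{b}$. Every Kraus operator maps $\ket{0}$ to a multiple of $\ket{b}$. Hence $\cM(\op{1}{0})=\op{v}{b}$ for some $v$, and $\langle b|v\rangle=0$ by trace preservation. If $v=0$, the channel is entanglement breaking and $c=1$. Otherwise Theorem~\ref{thm:dark} applies with $a=v/\Vert v\Vert$, and $c=2$.

Now add dark counts to the qubit erasure channel. For $q>0$, $\nu\geq0$, and $s\equiv q+2\nu\leq1$, define on states
\begin{equation}
\cE_{q,\nu}(\rho)\equiv q\rho+\nu\one+(1-s)\op{e}{e}.
\end{equation}
Given no erasure, a Bell pair sent through this channel has fidelity $1-3\nu/(2s)$. The pair is distillable if $\nu<q$ \cite{BDSW96}, and the channel is PPT if $\nu\geq q$.

\begin{theorem}
\label{thm:darkcounts}
The feedback channel $\cE_{q,\nu}$ has these properties.
\begin{enumerate}
\item If $\nu=0$, then $c=2$.
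\item If $\nu\geq4q^{2}$, then $c=1$.
\item For fixed $0<q<1/2$,
\begin{equation}
\lim_{\nu\downarrow0}\ (2-c(\cE_{q,\nu}))\log\frac{1}{\nu}=\log\frac{1-q}{q}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 was shown above, and part 3 is proved in the appendix. For part 2, the PPT case is settled, so assume that $\nu<q$. Then $s<3q$. We have $\mu(Y)=qY+\nu\Tr\{Y\}I$. Let $\ket{j,\pm}$ be the eigenvectors of the Pauli matrix $\sigma_{j}$, write $Y_{j,\pm}=\bra{j,\pm}Y\ket{j,\pm}$, and take
\begin{equation}
\ell(Y,Y')=\frac{q}{2}\sum_{j=1}^{3}\sum_{\pm}Y_{j,\pm}Y'_{j,\pm}\,(3qI\pm s\sigma_{j}).
\end{equation}
This map is symmetric, and (C1) holds because $s<3q$. Its values are
\begin{equation}
\ell(\one,\one)=9q^{2}I,\quad\ell(\sigma_{j},\one)=qs\sigma_{j},\quad\ell(\sigma_{i},\sigma_{j})=3q^{2}\delta_{ij}I.\notag
\end{equation}
Condition (C3) follows from $1-2s+9q^{2}\geq(1-s)^{2}$. Next,
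\begin{equation}
\mu(Y)-\ell(Y,\one)=q(1-s)Y+\tfrac{1}{2}(2\nu+qs-9q^{2})\Tr\{Y\}I.\notag
\end{equation}
Since $2\nu+qs\geq8q^{2}+q^{2}$, both coefficients are non-negative, and (C2) holds. Finally, for $w=\one\otimes\xi_{0}+\sum_{j=1}^{3}\sigma_{j}\otimes\xi_{j}$, the right side of \eqref{eq:cov} equals
\begin{equation}
(9q^{2}-s^{2})\Vert\xi_{0}\Vert^{2}+q^{2}\Big(3\sum_{j=1}^{3}\Vert\xi_{j}\Vert^{2}-\Big\Vert\sum_{j=1}^{3}\sigma_{j}\xi_{j}\Big\Vert^{2}\Big).\notag
\end{equation}
This is non-negative by the Cauchy--Schwarz inequality, so Theorem~\ref{thm:poscorr} applies.
\end{proof}

For $4q^{2}\leq\nu<q$, the feedback is therefore distillable and yet preserves the entropy bound. By part 3, values of $c$ strictly between one and two also occur.

The order $q^{2}$ is the right one for the property $\kappa=1$. Indeed, use the channel once and decode $\ket{e}$ as $\ket{0}$. The resulting Choi operator has the principal submatrix $\big(\begin{smallmatrix}1-\nu&q\\q&q+\nu\end{smallmatrix}\big)$, whose norm exceeds one if $\nu\leq q^{2}$. In that case $F_{1}>1/2$ by \eqref{eq:choi-norm}, and so $\kappa<1$.

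Lastly, we return to the forward channels considered in \cite{DQSW19}. The $d$-dimensional erasure channel with erasure probability $p$ has $\overline{S}=(1-p)\log d$. The pure-loss bosonic channel with transmissivity $\eta$ and mean input photon number $N_{S}$ has $\overline{S}=g(\eta N_{S})$, where $g(x)=(x+1)\log(x+1)-x\log x$. Both values are achievable without assistance \cite{BDS97,GGLMSY04}. By Theorem~\ref{thm:entropy}, neither capacity is increased by any feedback channel with $c=1$, including the distillable ones above. In contrast, the erasure capacity doubles under $\cE_{q,0}$ for every $q>0$.

\section{Conclusion}
\label{sec:conclusion}

With a finite-dimensional quantum feedback channel, the entropy bound holds up to the optimal factor $c(\cM)$. This factor is two for some channels of zero quantum capacity, and it is one for some channels that herald nearly perfect Bell pairs.

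Several questions remain. Theorem~\ref{thm:c} characterizes $c=2$ through $\kappa$, but for $c=1$ we have only sufficient conditions, and we do not know whether $c=1$ forces $\kappa=1$. The two sides of \eqref{eq:sandwich} agree only to first order in $\kappa$. Theorem~\ref{thm:entropy} is a weak converse. It would also be interesting to know whether a feedback channel with a positively correlated cloner can outperform classical feedback on a forward channel that does not meet the entropy bound.

\appendices

\section{Cost of rare dark counts}

This appendix proves part 3 of Theorem~\ref{thm:darkcounts}. Fix $0<q<1/2$, and write $\kappa_{\nu}=\kappa(\cE_{q,\nu})$. By \eqref{eq:sandwich}, it suffices to show that
\begin{equation}
\lim_{\nu\downarrow0}\kappa_{\nu}\log\frac{1}{\nu}=\log\frac{1-q}{q}. \label{eq:goal}
\end{equation}

\subsection{Upper bound on the exponent}

We first simulate an erasure channel of large dimension $D$ and transmission $q$. Divide $DL$ uses of $\cE_{q,0}$ into $D$ blocks of length $L$. Encode $\ket{j}$ as the uniform superposition of the $L$ strings whose only $1$ lies in block $j$. Alice measures the erasure pattern. Let $r_{j}$ be the fraction of block $j$ that survives. If the surviving qubits are all zero, she outputs $\ket{e}$. Otherwise she maps, coherently in $j$, the uniform superposition over the surviving positions of block $j$ to $\ket{j}$.

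Given the pattern, the resulting channel has the isometric extension
\begin{equation}
V_{r}\ket{j}=\sqrt{r_{j}}\,\ket{j}\ket{e}+\sqrt{1-r_{j}}\,\ket{e}\ket{j}.
\end{equation}
The erasure channel has the extension $V$ obtained by setting every $r_{j}$ to $q$. The vectors $(V_{r}-V)\ket{j}$ are mutually orthogonal, and each $r_{j}$ has mean $q$ and variance $q(1-q)/L$. Using $(\sqrt{x}-\sqrt{y})^{2}\leq(x-y)^{2}/y$, we find for every unit vector $\psi$, possibly entangled with a reference, that
\begin{equation}
\mathbb{E}\Vert(V_{r}-V)\psi\Vert^{2}\leq\frac{q(1-q)}{L}\Big(\frac{1}{q}+\frac{1}{1-q}\Big)=\frac{1}{L}.
\end{equation}
Also, $\frac{1}{2}\Vert\cE_{q,\nu}-\cE_{q,0}\Vert_{\diamond}\leq2\nu$. Over $\cE_{q,\nu}$, the same encoder and decoder thus simulate the erasure channel with error at most $L^{-1/2}+2\nu DL$, measured by half the diamond norm. Take $L=\lceil\log(1/\nu)\rceil$, and let $D$ be the largest power of two with $D\leq1/(\nu L^{2})$. As $\nu\to0$, the error vanishes and $\log D\sim\log(1/\nu)$.

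Now fix $m\geq3$ and put $t=\lfloor qm\rfloor<m/2$. For every prime power $D\geq m$, there is a quantum code that encodes $m-2t$ systems of dimension $D$ into $m$ such systems and corrects $t$ erasures \cite{GBR04}. Use it on $m$ simulated erasure channels. Exactly $t$ erasures occur on the ideal channels with probability
\begin{equation}
P_{m}=\binom{m}{t}(1-q)^{t}q^{m-t}.
\end{equation}
Hence $F_{k}\geq P_{m}-o(1)$ for $k=(m-2t)\log D$, and
\begin{equation}
\limsup_{\nu\downarrow0}\kappa_{\nu}\log\frac{1}{\nu}\leq\frac{-\log P_{m}}{m-2t}.
\end{equation}
As $m\to\infty$, we have $-\frac{1}{m}\log P_{m}\to(1-2q)\log\frac{1-q}{q}$. The right side therefore tends to $\log\frac{1-q}{q}$.

\subsection{Lower bound on the exponent}

We build a holomorphic family of bilinear maps to which the three parts of Lemma~\ref{lem:h} apply in different places: (b) on a small circle, (c) on a large circle, and (a) at a point in between.

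Fix $0<\delta<1$ with $(1-\delta)(1-q)/q>1$, and set
\begin{equation}
\tau=\frac{\delta\nu}{22},\qquad\varrho=(1-\delta)\frac{1-s}{s}.
\end{equation}
For small $\nu$ we have $s\leq1/2$ and $\varrho>1+\tau$. With $\mu(Y)=qY+\nu\Tr\{Y\}I$, define
\begin{align}
\ell_{+}(Y,Y')&=\mu(Y)\mu(Y'),\qquad\ell_{-}(Y,Y')=\mu(Y')\mu(Y),\notag\\
\Omega(Y,Y')&=(2\Tr Y\Tr Y'+\Tr\{YY'\})\,I.
\end{align}
For complex $z\neq0$, let $\beta(z)$ be the map \eqref{eq:betaell} for
\begin{equation}
\ell=z\,\ell_{+}+\frac{\tau^{2}}{z}\,\ell_{-}+2\tau\,\Omega.
\end{equation}

We begin with some estimates. As in \eqref{eq:cov}, the forms $\Delta\equiv[\bs]-[\bp]$ and
\begin{equation}
[\beta(z)]-[\bp]=(z-1)[\ell_{+}]+\frac{\tau^{2}}{z}[\ell_{-}]+2\tau[\Omega] \label{eq:covz}
\end{equation}
depend only on the components $w=\sum_{j}Y_{j}\otimes\xi_{j}$ of their arguments. Put
\begin{equation}
N(w)=\sum_{i,j}\bra{\xi_{i}}\mu(Y_{i}^{\dag}Y_{j})\ket{\xi_{j}}=q\Big\Vert\sum_{j}Y_{j}\xi_{j}\Big\Vert^{2}+\nu\Vert w\Vert^{2}.\notag
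\end{equation}
Then $\Delta(w,w)=N(w)-[\ell_{+}](w,w)$. Write $\mu(Y)=K^{\dag}(Y\otimes I)K$ with $K^{\dag}K=sI$, and let $y=\sum_{j}(Y_{j}\otimes I)K\xi_{j}$. We have $[\ell_{+}](w,w)=\Vert K^{\dag}y\Vert^{2}\leq s\Vert y\Vert^{2}=sN(w)$. Consequently,
\begin{equation}
0\leq[\ell_{+}]\leq\frac{s}{1-s}\Delta,\qquad\Vert w\Vert^{2}\leq\frac{2}{\nu}\Delta(w,w). \label{eq:est1}
\end{equation}
Furthermore,
\begin{equation}
\begin{gathered}
\Vert w\Vert^{2}\leq[\Omega](w,w)\leq5\Vert w\Vert^{2},\\
|[\ell_{-}](w,w')|\leq\Vert w\Vert\,\Vert w'\Vert.
\end{gathered}\label{eq:est2}
\end{equation}
The first line holds because the trace is a functional of norm $\sqrt{2}$ on $M_{2}$. For the second, expand $(\mu\otimes I)w=\sum_{i,j,l}v_{ijl}\op{i}{j}\otimes\ket{l}$, and likewise for $w'$. Then $[\ell_{-}](w,w')=\sum_{i,j,l}\bar{v}_{ijl}v'_{lji}$. This is a Hermitian form, and the bound follows because $\mu$ has norm $s\leq1$ on $M_{2}$ with the Hilbert--Schmidt inner product.

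Fix any $m$, $D=2^{k}$, and $\Lambda$, with $F$ and $h$ as in Lemma~\ref{lem:h}. The function $f(z)\equiv h(\beta(z))/F$ is a Laurent polynomial in $z$. We bound it in three places.

\textit{The circle $|z|=\tau$.} Here $\tau^{2}/z=\bar{z}$. Let $J$ be the Choi operator of $\mu$, which has norm $2q+\nu\leq1$. The Choi operator of $\ell$, with input factors $1,2$ and output factor $3$, is
\begin{equation}
zJ_{13}J_{23}+\bar{z}J_{23}J_{13}+2\tau(2I+\mathrm{SWAP}_{12}).
\end{equation}
The first two terms sum to a Hermitian operator of norm at most $2\tau$, and the last is at least $2\tau I$. So (C1) holds. Both maps in (C2) equal
\begin{equation}
Y\mapsto(1-2s\operatorname{Re}z)\,\mu(Y)-10\tau\Tr\{Y\}I,
\end{equation}
which is completely positive because $(1-\tau)\nu\geq10\tau$. Condition (C3) follows from (C1) and $s\leq1/2$. Thus $\beta(z)$ comes from a cloner, and Lemma~\ref{lem:h}(b) gives $|f(z)|\leq1/D$.

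\textit{The circle $|z-1|=\varrho$.} Here $|z|>\tau$. By \eqref{eq:est1} and \eqref{eq:est2}, the form \eqref{eq:covz} evaluated at $(w,w')$ has modulus at most
\begin{equation}
\Big(\frac{\varrho s}{1-s}+\frac{22\tau}{\nu}\Big)\sqrt{\Delta(w,w)\Delta(w',w')},
\end{equation}
and the factor in parentheses equals one. Since $[\bs]=[\bp]+\Delta$ is a sum of two positive semidefinite forms, the Cauchy--Schwarz inequality gives the hypothesis of Lemma~\ref{lem:h}(c). Hence $|f(z)|\leq1$.

\textit{The point $z=1$.} The form \eqref{eq:covz} is $\tau^{2}[\ell_{-}]+2\tau[\Omega]$, which is positive semidefinite by \eqref{eq:est2}. Lemma~\ref{lem:h}(a) gives $f(1)\geq F$.

It remains to apply the maximum principle in the region between the two circles, which contains $z=1$. The M\"{o}bius map
\begin{equation}
\varphi(z)=\frac{\varrho z}{\varrho^{2}-1+z}
\end{equation}
takes the disc $|z-1|\leq\varrho$ onto the closed unit disc and vanishes only at $0$. It satisfies $\varphi(1)=1/\varrho$, and $|\varphi(z)|\geq\tau/\varrho$ for $|z|=\tau$. Put $\alpha=\log D/\log(\varrho/\tau)$. The function $\log|f|-\alpha\log|\varphi|$ is subharmonic in the region and is at most zero on both circles. Therefore $F\leq f(1)\leq\varrho^{-\alpha}$. Since $m$, $k$, and $\Lambda$ were arbitrary,
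\begin{equation}
\kappa_{\nu}\geq\frac{\log\varrho}{\log(22\varrho/(\delta\nu))}.
\end{equation}
Multiplying by $\log(1/\nu)$ and letting $\nu\to0$ and then $\delta\to0$ gives the lower bound in \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:darkcounts}.

\end{document}
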